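# A Multiplier-Free Proof of Second-Order Mixed Symmetric Duality in Nondifferentiable Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the strong duality theorem of Agarwal, Ahmad, Gupta, and Kailey for second-order mixed symmetric dual programs with support functions. The constraint values are taken as independent variables, and the theorem follows from four elementary variations. The data are twice differentiable, with the relevant Hessians continuous at the solution. Two of the four original hypotheses are kept, one is removed, and one is weakened. We also show that the original four cannot all hold at a local optimal solution, whereas the weaker ones can. Weak and converse duality are included.

## 1. Introduction

Two mathematical programs are symmetric duals when the rule that produces the second from the first also returns the first from the second. For such a pair, weak duality usually follows quickly from convexity. The work lies in strong duality, where a dual solution has to be built from a primal one.

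Dantzig et al. [1] studied symmetric dual nonlinear programs, and Mond and Schechter [2] allowed support functions in the objectives. Mangasarian [3] introduced second-order duals. Second-order symmetric pairs were treated by Bector and Chandra [4], Hou and Yang [5], and Gulati and Gupta [6]. Inconsistencies in some earlier results of Mond-Weir type were corrected in [7, 8].

Chandra et al. [9] and Yang et al. [10] considered mixed pairs, which have one block of Wolfe type and one of Mond-Weir type. Agarwal et al. [11] formulated the second-order nondifferentiable mixed pair. Their main result is the strong duality theorem [11, Theorem 3.2], and their proof is the closest earlier work known to us. It starts from fourteen relations supplied by the nonsmooth Fritz John theorem [12], excludes the degenerate multiplier, and then solves for the other multipliers.

In this paper, that theorem is proved without a multiplier rule or subdifferential calculus. The constraints are affine in the auxiliary vectors $p$ and $r$, and the hypotheses make the coefficient matrices invertible. The constraint values can therefore replace $p$ and $r$ as variables, after which it suffices to vary one group of variables at a time. The proof dispenses with hypothesis (iii) of [11] and needs only a weak form of hypothesis (iv). The weakening matters: Section 4 shows that hypotheses (i) and (iv) of [11] together rule out local optimality. The main proof makes no use of that fact.

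Solving the constraints of a dual program by means of a nonsingular Hessian is an old device in converse and local duality; see Huard [13] and Fujiwara et al. [14]. The two identities that force $p=0$ and $r=0$ appear in [11, (3.48) and (3.54)], where they are extracted from the multipliers. Our weak duality argument is that of [11], condensed.

## 2. Preliminaries

Vector inequalities are componentwise, and $e_i$ is the $i$th coordinate vector.

**Definition 2.1.** The support function of a nonempty compact convex set $C\subset R^n$ is $S(x\mid C)=\max\{x^Tw:w\in C\}$.

It is subadditive and positively homogeneous. The only result we quote from convex analysis is the following form of the separation theorem [15, Theorem 13.1]:

$$w\in C\iff w^T\xi\le S(\xi\mid C)\quad\text{for all }\xi\in R^n. \tag{2.1}$$

**Definition 2.2.** Let $F(x,u;\cdot)$ be sublinear, let $\psi$ be twice differentiable, and put

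$$\Delta(x)=\psi(x)-\psi(u)+\tfrac12q^T\nabla^2\psi(u)q,\qquad \Phi(x)=F\bigl(x,u;\nabla\psi(u)+\nabla^2\psi(u)q\bigr).$$

Then $\psi$ is *second-order $F$-convex* at $u$ with respect to $q$ if $\Delta(x)\ge\Phi(x)$ for all $x$. It is *second-order $F$-pseudoconvex* there if $\Phi(x)\ge0$ implies $\Delta(x)\ge0$. The concave notions are obtained by replacing $\psi$ with $-\psi$.

## 3. The Mixed Symmetric Dual Programs

Split $x=(x^1,x^2)\in R^{|J_1|}\times R^{|J_2|}$ and $y=(y^1,y^2)\in R^{|K_1|}\times R^{|K_2|}$. The vectors $u,w$ are split like $x$, and $v,z$ like $y$. Let $f(x^1,y^1)$ and $g(x^2,y^2)$ be twice differentiable real functions. Let $C_j\subset R^{|J_j|}$ and $D_j\subset R^{|K_j|}$, $j=1,2$, be nonempty compact convex sets. Put

$$h(x,y)=f(x^1,y^1)+g(x^2,y^2),\qquad C=C_1\times C_2,\qquad D=D_1\times D_2.$$

The following are the programs of [11], written with names for the constraint values.

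**Primal problem (SMNP).** Over $(x,y,z,p,r)$, minimize

$$G=h(x,y)+S(x\mid C)-y^Tz-(y^1)^Ta-\tfrac12p^TAp-\tfrac12r^TBr \tag{3.1}$$

subject to

$$a\le0,\qquad b\le0,\qquad (y^2)^Tb\ge0,\qquad z\in D. \tag{3.2}$$

Here $A=\nabla_{y^1y^1}f$, $B=\nabla_{y^2y^2}g$, and

$$a=\nabla_{y^1}f-z^1+Ap,\qquad b=\nabla_{y^2}g-z^2+Br, \tag{3.3}$$

with all derivatives taken at $(x,y)$.

**Dual problem (SMND).** Over $(u,v,w,q,s)$, maximize

$$H=h(u,v)-S(v\mid D)+u^Tw-(u^1)^Tc-\tfrac12q^TPq-\tfrac12s^TQs \tag{3.4}$$

subject to

$$c\ge0,\qquad d\ge0,\qquad (u^2)^Td\le0,\qquad w\in C. \tag{3.5}$$

Here $P=\nabla_{x^1x^1}f$, $Q=\nabla_{x^2x^2}g$, and

$$c=\nabla_{x^1}f+w^1+Pq,\qquad d=\nabla_{x^2}g+w^2+Qs,$$

with all derivatives taken at $(u,v)$.

*Symmetry.* Replace $f,g$ by their negatives with the two arguments exchanged, and exchange $C$ with $D$. At $(v,u,w,q,s)$, the new primal problem has constraint values $-c,-d$ and objective $-H$. This operation therefore interchanges the two programs.

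**Theorem 3.1 (Weak duality).** *Let $(x,y,z,p,r)$ and $(u,v,w,q,s)$ be feasible for (SMNP) and (SMND). Let $F_1,F_2,G_1,G_2$ be sublinear functionals such that, for all nonnegative vectors $\alpha$ of the appropriate dimension,*

$$\begin{aligned}F_1(x^1,u^1;\alpha)&\ge-\alpha^Tu^1,& F_2(v^1,y^1;\alpha)&\ge-\alpha^Ty^1,\\ G_1(x^2,u^2;\alpha)&\ge-\alpha^Tu^2,& G_2(v^2,y^2;\alpha)&\ge-\alpha^Ty^2.\end{aligned}$$

*Suppose that*

1. *$f(\cdot,v^1)+(\cdot)^Tw^1$ is second-order $F_1$-convex at $u^1$, and $f(x^1,\cdot)-(\cdot)^Tz^1$ is second-order $F_2$-concave at $y^1$, with respect to $q$ and $p$, respectively;*
2. *$g(\cdot,v^2)+(\cdot)^Tw^2$ is second-order $G_1$-pseudoconvex at $u^2$, and $g(x^2,\cdot)-(\cdot)^Tz^2$ is second-order $G_2$-pseudoconcave at $y^2$, with respect to $s$ and $r$, respectively.*

*Then $G\ge H$.*

*Proof.* By (3.5), $F_1(x^1,u^1;c)\ge-(u^1)^Tc$ and $G_1(x^2,u^2;d)\ge-(u^2)^Td\ge0$. Convexity and pseudoconvexity thus give

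$$\begin{aligned}f(x^1,v^1)+(x^1)^Tw^1&\ge f(u^1,v^1)+(u^1)^Tw^1-\tfrac12q^TPq-(u^1)^Tc,\\ g(x^2,v^2)+(x^2)^Tw^2&\ge g(u^2,v^2)+(u^2)^Tw^2-\tfrac12s^TQs.\end{aligned}$$

Adding, and using $x^Tw\le S(x\mid C)$, we get $h(x,v)+S(x\mid C)-S(v\mid D)\ge H$. By symmetry, the same quantity is at most $G$. ∎

Below, a bar denotes the value at the given solution.

**Theorem 3.2 (Strong duality).** *Let $(\bar x,\bar y,\bar z,\bar p,\bar r)$ be a local optimal solution of (SMNP), with $A$ and $B$ continuous at $(\bar x,\bar y)$. Suppose that*

- **(H1)** *$\bar A$ is nonsingular;*
- **(H2)** *$\bar B$ is positive definite and $\bar r^T(\nabla_{y^2}g(\bar x^2,\bar y^2)-\bar z^2)\ge0$, or $\bar B$ is negative definite and $\bar r^T(\nabla_{y^2}g(\bar x^2,\bar y^2)-\bar z^2)\le0$;*
- **(H3)** *either $\bar p=0$, or for some $i$ the derivative $\partial A/\partial y^1_i$ exists at $(\bar x^1,\bar y^1)$ and $\bar p^T(\partial A/\partial y_i^1)\bar p\ne0$.*

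*Put $\bar w=-\nabla_xh(\bar x,\bar y)$. Then $(\bar x,\bar y,\bar w,0,0)$ is feasible for (SMND), and the two objective values are equal. If the assumptions of Theorem 3.1 hold for all feasible pairs, both points are globally optimal.*

Theorem 3.2 of [11] assumes (H1) and (H2) as its hypotheses (i) and (ii), together with

- (iii) $\bar b\ne0$;
- (iv) one of the matrices $\partial A/\partial y_i^1$ is positive or negative definite at $(\bar x^1,\bar y^1)$.

Since (iv) implies (H3), that theorem is contained in the one above. Our smoothness assumptions are implicit in [11], whose programs contain the Hessians and whose proof differentiates the constraint functions (3.3).

*Proof.* Near $(\bar x,\bar y)$ the symmetric matrices $A$ and $B$ are invertible, so (3.3) can be solved:

$$p=A^{-1}(a+z^1-\nabla_{y^1}f),\qquad r=B^{-1}(b+z^2-\nabla_{y^2}g). \tag{3.6}$$

Take $(x,y,z,a,b)$ as the independent variables. Since (3.6) is continuous at the given point, that point is a local minimizer of $G$ subject to (3.2). In these variables $G$ is quadratic in $(z,a,b)$, with

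$$\nabla_aG=-y^1-p,\qquad \nabla_bG=-r,\qquad \nabla_zG=-y-(p,r). \tag{3.7}$$

In each step, the variables not mentioned stay fixed.

*Step 1: vary $y^1$.* Suppose $\bar p\ne0$, take $i$ from (H3), and let a prime denote $\partial/\partial y_i^1$ at the given point. By (3.6), $(Ap)'=-Ae_i$, so

$$(p^TAp)'=2p^T(Ap)'-p^TA'p=-2p^TAe_i-p^TA'p.$$

Hence, by (3.1) and (3.3),

$$G'=e_i^T(\nabla_{y^1}f-z^1-a+Ap)+\tfrac12p^TA'p=\tfrac12p^TA'p. \tag{3.8}$$

This is nonzero, although $y^1$ is unconstrained in (3.2). The contradiction gives $\bar p=0$.

*Step 2: scale $a$ and $b$.* Multiplying either vector by a positive number preserves (3.2), so $\bar a^T\nabla_aG=\bar b^T\nabla_bG=0$. By (3.7), this says that $(\bar y^1)^T\bar a=0$ and

$$0=\bar r^T\bar b=\bar r^T\bigl(\nabla_{y^2}g(\bar x^2,\bar y^2)-\bar z^2\bigr)+\bar r^T\bar B\bar r.$$

By (H2), $\bar r=0$.

*Step 3: vary $z$.* Now $\nabla_zG=-\bar y$. As $D$ is convex, $\bar y^T(z-\bar z)\le0$ for all $z\in D$. Thus $\bar y^T\bar z=S(\bar y\mid D)$.

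*Step 4: vary $x$.* Fix $\xi$ and let $x=\bar x+t\xi$ with $t\downarrow0$. Since $\bar p$ and $\bar r$ vanish, (3.6) gives $p,r=O(t)$. The quadratic terms in (3.1) are then $O(t^2)$, so

$$0\le G-\bar G=S(\bar x+t\xi\mid C)-S(\bar x\mid C)-t\,\bar w^T\xi+o(t).$$

Sublinearity yields $\bar w^T\xi\le S(\xi\mid C)$ for every $\xi$, so $\bar w\in C$ by (2.1). The choice $\xi=-\bar x$ yields $\bar w^T\bar x\ge S(\bar x\mid C)$, and hence equality.

At $(\bar x,\bar y,\bar w,0,0)$ we have $c=0$, $d=0$, and $\bar w\in C$. This point is therefore dual feasible, and its objective value is

$$H=h(\bar x,\bar y)-S(\bar y\mid D)+\bar x^T\bar w=h(\bar x,\bar y)-\bar y^T\bar z+S(\bar x\mid C)=\bar G.$$

The last assertion follows from Theorem 3.1. ∎

**Theorem 3.3 (Converse duality).** *Let $(\bar u,\bar v,\bar w,\bar q,\bar s)$ be a local optimal solution of (SMND), with $P$ and $Q$ continuous at $(\bar u,\bar v)$. Suppose that*

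1. *$\bar P$ is nonsingular;*
2. *$\bar Q$ is positive definite and $\bar s^T(\nabla_{x^2}g(\bar u^2,\bar v^2)+\bar w^2)\ge0$, or $\bar Q$ is negative definite and this number is at most $0$;*
3. *either $\bar q=0$, or for some $i$ the derivative $\partial P/\partial u_i^1$ exists at $(\bar u^1,\bar v^1)$ and $\bar q^T(\partial P/\partial u_i^1)\bar q\ne0$.*

*Put $\bar z=\nabla_yh(\bar u,\bar v)$. Then $(\bar u,\bar v,\bar z,0,0)$ is feasible for (SMNP), and the two objective values are equal. If the assumptions of Theorem 3.1 hold for all feasible pairs, both points are globally optimal.*

*Proof.* Apply Theorem 3.2 after the symmetry operation. ∎

This contains [11, Theorem 3.3], and completes the proofs of the three duality theorems of [11].

## 4. Special Cases

If $J_2=K_2=\emptyset$, the pair is of Wolfe type and (H2) is void. If $J_1=K_1=\emptyset$, it is of Mond-Weir type and (H1), (H3) are void. In the latter case, (H2) and the continuity of $B$ suffice for Theorem 3.2, and no third derivative is involved.

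It remains to examine hypotheses (iii) and (iv) of [11]. By (3.2), hypothesis (iii) excludes every point at which all components of $y^2$ are positive. Hypothesis (iv) excludes much more, because the derivative in (3.8) cannot change sign where $A'$ is definite.

**Proposition 4.1.** *A feasible point of (SMNP) at which $A$ is nonsingular and (iv) holds is not a local optimal solution.*

*Proof.* Suppose that it is. Take $i$ from (iv), write $e=e_i$, and let $y^1=\bar y^1+te$. Determine $p$ by the first formula in (3.6), keeping $x,y^2,z,a,r$ fixed. This is a feasible curve, and (3.8) gives $\bar p=0$. Hence $\bar a+\bar z^1=\nabla_{y^1}f(\bar x^1,\bar y^1)$, and

$$Ap=\nabla_{y^1}f(\bar x^1,\bar y^1)-\nabla_{y^1}f(\bar x^1,\bar y^1+te)=-tAe+O(t^2)$$

by the mean value theorem, since $A=\bar A+O(t)$. It follows that $(p+te)^TA(p+te)=O(t^4)$. With $\psi(t)=f(\bar x^1,\bar y^1+te)$, this reads

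$$p^TAp=2t\bigl(\psi'(t)-\psi'(0)\bigr)-t^2\psi''(t)+O(t^4).$$

Substitution in (3.1) and Taylor's formula give

$$G-\bar G=\psi(t)-\psi(0)-t\psi'(t)+\tfrac12t^2\psi''(t)+O(t^4)=\tfrac16\psi'''(0)\,t^3+o(t^3).$$

By (iv), $\psi'''(0)=e^T(\partial A/\partial y_i^1)e\ne0$. Thus $G<\bar G$ for all small $t$ of one sign, a contradiction. ∎

As printed, then, Theorem 3.2 of [11] is true but vacuous, and by symmetry so is its Theorem 3.3. The next example shows that our Theorem 3.2 is not vacuous, and that (H3) cannot be deleted.

**Example 4.2.** Let all blocks be one-dimensional, let $C=D=\{0\}$, and let $f(\xi,\eta)=g(\xi,\eta)=\frac12(\xi^2-\eta^2)$. The assumptions of Theorem 3.1 hold with every functional equal to $F(\xi,\eta;\alpha)=-\alpha\eta$, since each convexity inequality reduces to $\xi^2+(\eta+q)^2\ge0$. Here $A=B=-1$, $a=-y^1-p$, and $b=-y^2-r$. On the feasible set,

$$G=\tfrac12\bigl(\|x\|^2+a^2+b^2\bigr)+(y^2)^Tb\ge0.$$

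So for every real $\tau$, the point $x=0$, $y=(\tau,0)$, $z=0$, $p=-\tau$, $r=0$ is optimal with value $0$, and it satisfies (H1) and (H2).

For $\tau=0$, (H3) holds and Theorem 3.2 applies, although (iii) and (iv) both fail. For $\tau\ne0$, (H3) fails, and so does the conclusion: the corresponding dual point has value $-\tau^2/2$.

## 5. Concluding Remarks

Once the constraint values are used as variables, $f$ and $g$ disappear from the constraints, and strong duality for the mixed pair needs only first variations. The four steps also show the role of each hypothesis. Invertibility of the Hessians provides the change of variables, the rest of (H2) serves only to give $\bar r=0$, and (H3) serves only to give $\bar p=0$. Indeed, at a local solution satisfying (H1), condition (H3) is equivalent to $\bar p=0$. We stated it in the longer form so that it visibly contains (iv). We have not examined whether Proposition 4.1 extends to multiobjective or higher-order pairs.
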